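# THE HARDEST CONVEX SHAPE FOR LINEAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

An $n\times n$ image on the unit torus has mean $\Delta$ on an unknown shift of a known convex body $K\subset[0,\frac12]^2$, and mean 0 elsewhere. The errors are uncorrelated with variances 1. For fixed $K$ and $\Delta$, we find the limit of the minimax risk of linear estimators divided by $(\Delta n)^{4/3}$, assuming no smoothness of $K$. The limit is at most $3^{-3/2}(18\pi|K|)^{1/3}$. Ellipses do not attain this bound: equality holds exactly for a curvilinear triangle made of three quarter ellipses. In the white noise version of the problem, in any dimension, we show that the risk is determined, up to factors depending only on the dimension, by the volume of a wet part of $K$. For the checkerboard of Hartigan (1994), the risk is asymptotic to $\Delta n\log n/\pi$, which corrects the published order $n^{3/2}$.

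*Key words and phrases.* Linear estimators, change point problems, affine perimeter, difference body, wet part.

## 1. Introduction

An array $\mathbf X$ of $N=n^d$ observations, indexed by the pixels of a discrete torus, has mean $\theta$ and uncorrelated errors of variance 1. Write $M(T,\theta)$ for the expected sum of squared errors of the linear estimator $T\mathbf X$, and $M(S)=\inf_T\sup_{\theta\in S}M(T,\theta)$. Hartigan (1994) computed $M(S)$ when $S$ consists of the shifts of a single block on the circle, finding order $\Delta\sqrt n$ for a jump of size $\Delta$. He then considered the shifts of a checkerboard on the two-dimensional torus.

In one dimension a block has only a length, but in two dimensions it has a shape. We ask how the risk depends on the shape, and which shape is hardest. Intuitively, a filter can average along a straight edge without blurring it, so curvature should be expensive, and one might expect ellipses to be hardest. However, opposite sides of a shape are seen at the same frequencies, where they interfere and partly share their cost. The hardest shape turns out to put a corner opposite every curved side.

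Throughout, $\Delta>0$ and $K\subset[0,\frac12]^d$ is a compact convex set with interior points and volume $|K|$. Put $\theta_j=\Delta$ if $j/n\in K$ and $\theta_j=0$ otherwise. Let $M_n(K)$ be $M(S)$ for the set of cyclic shifts of this array.

We treat four cases. The first is the checkerboard, whose risk is $\Delta n\log n/\pi+O(n)$. The lower bound of order $n^{3/2}$ in Hartigan's Theorem 4 is therefore incorrect.

The second case, and the main one, is a fixed convex body in the plane. We compute $\lim(\Delta n)^{-4/3}M_n(K)$ and bound it sharply in terms of area. The bound rests on the inequality
$$\Omega(K-K)^3\le36\pi^2|K|,$$
where $\Omega$ is affine perimeter. We prove this inequality and find its equality cases.

The third case is the white noise model in $d$ dimensions. Uniformly in $K$, $\Delta$ and $N$, the risk has the order of $N\Delta^2$ times the volume of the union of the caps of $K$ with volume at most $1/(\Delta\sqrt N)$.

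In the fourth case the errors are normal, $d=2$, and an oracle chooses a symmetric kernel after seeing both data and parameter. This improves the risk by at most a constant factor.

Earlier results on filtering across edges concern the worst case over a large class of images; see Korostelev and Tsybakov (1993). For moving averages with the best window, Arias-Castro and Donoho (2009) obtain order $n^{4/3}$ in the plane. Arias-Castro, Salmon and Willett (2012) obtain $N^{d/(d+1)}$ in $d$ dimensions. Our results cover all linear estimators and treat each convex shape separately.

On the Fourier side, Herz (1962) gives asymptotics for smooth bodies with positive curvature. Podkorytov (1991) and Brandolini, Hofmann and Iosevich (2003) bound mean square decay for general convex bodies, and Brandolini, Colzani and Travaglini (1997) treat polyhedra. Brandolini, Colzani and Travaglini (2025) study pointwise comparisons with the volumes of caps. We need instead two-sided information on the distribution of the Fourier coefficients.

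## 2. Shifts of a pattern

Let $S$ be the set of shifts of any array, let $c_k$ be its unitary discrete Fourier transform, and put $\psi(s)=s^2/(1+s^2)$. We begin with Hartigan's argument. Under the uniform prior on $S$, the matrix $\Sigma=\mathbb E\theta\theta'$ commutes with shifts and has eigenvalues $|c_k|^2$. The linear Bayes estimator $\Sigma(I+\Sigma)^{-1}\mathbf X$ has constant risk on $S$, so it is minimax, and
$$M(S)=\sum_k\psi(|c_k|).\tag{1}$$

**THEOREM 1.** *Let $n$ be even. Let $S$ consist of the shifts of the checkerboard with four $\frac n2\times\frac n2$ blocks, taking the values $\pm\frac12\Delta$ alternately. For fixed $\Delta$,*
$$M(S)=\frac{\Delta}{\pi}\,n\log n+O(n).$$

PROOF. The coefficients vanish unless both indices $I,J$ are odd, and then
$$|c_{IJ}|^2=\frac{4\Delta^2}{n^2\sin^2(\pi I/n)\sin^2(\pi J/n)}.$$
Comparison with an integral, the summand being monotone on each half of its range, gives
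$$\sum_{J\text{ odd},\,J<n}[1+\gamma\sin^2(\pi J/n)]^{-1}=\tfrac12n(1+\gamma)^{-1/2}+O(1)$$
uniformly in $\gamma>0$. Take $\gamma=n^2\sin^2(\pi I/n)/4\Delta^2$, and use $(1+\gamma)^{-1/2}=\gamma^{-1/2}+O(\gamma^{-3/2})$. Then
$$M(S)=\Delta\sum_{I\text{ odd},\,I<n}\frac1{\sin(\pi I/n)}+O(n)=\frac\Delta\pi n\log n+O(n).\qquad\square$$

Hartigan's eigenvalues agree with these. The discrepancy arises in his substitution for $\gamma$, where $n$ appears in place of $n^2$.

For convex sets it is convenient to pass to white noise. Put
$$f=1_K,\qquad \widehat f(\xi)=\int_Ke^{-i\langle\xi,x\rangle}dx,\qquad \varepsilon=\frac1{\Delta\sqrt N}.$$
Suppose that a translate of $\Delta f$ is observed on the unit torus in white noise of level $N^{-1/2}$, and that the loss is $N$ times the integrated squared error. The argument for (1) shows that the linear minimax risk is
$$R(\varepsilon)=\sum_{k\in\mathbb Z^d}\psi\big(|\widehat f(2\pi k)|/\varepsilon\big).$$
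The two models are related by
$$\big|M_n(K)^{1/2}-R(\varepsilon)^{1/2}\big|\le C\Delta n^{(d-1)/2},\tag{2}$$
where $C$ depends only on $d$.

To see this, let $g$ equal $\theta_j/\Delta$ on the cube of side $1/n$ centred at $j/n$. Only $O(n^{d-1})$ of these cubes meet $\partial K$, so $\|f-g\|^2/\varepsilon^2\le C\Delta^2n^{d-1}$. Also $\widehat g(2\pi k)=\varepsilon c_k\sigma_k$, where
$$\sigma_k=\prod_l\frac{\sin(\pi k_l/n)}{\pi k_l/n},\qquad \sum_{q\in\mathbb Z^d}\sigma_{k+nq}^2=1.$$
Consider the sequence that equals $|c_k|$ on the block $-n/2<k_l\le n/2$ and is zero elsewhere. Its squared distance from the sequence $|\widehat g(2\pi k)|/\varepsilon$ is
$$2\sum|c_k|^2(1-\sigma_k)\le C\sum|c_k|^2\sum_l\sin^2(\pi k_l/n),$$
with $k$ running over the block. The right side is a constant multiple of the sum of squared differences of $\theta$ between neighbouring pixels, which is at most $2d\Delta^2n^{d-1}$. Since $\sqrt\psi$ is Lipschitz, (2) follows from the triangle inequality in $\ell^2$.

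## 3. Convex sets in the plane

Let $h$ be the support function of $K$, and let $u(t)=(\cos t,\sin t)$. Let $\Lambda=\Lambda_K$ be the measure that assigns to a set of angles the length of the part of $\partial K$ with those outer normals. As a distribution in $t$, it equals $h''+h$. The density $\rho=\rho_K$ of its absolutely continuous part is the radius of curvature. Define
$$G(a,b)=\frac1{2\pi}\int_0^{2\pi}\big|\sqrt a+\sqrt b\,e^{i\varphi}\big|^{4/3}d\varphi,\qquad 
\mathcal J(K)=\int_0^{2\pi}G\big(\rho(t),\rho(t+\pi)\big)\,dt.$$

**THEOREM 2.** *For each convex body $K\subset[0,\frac12]^2$ and each fixed $\Delta$,*
$$\lim_{n\to\infty}\frac{M_n(K)}{(\Delta n)^{4/3}}=\frac{\mathcal J(K)}{3^{3/2}(2\pi)^{1/3}}.$$

PROOF. By (2), it is enough to find the limit of $\varepsilon^{4/3}R(\varepsilon)$. Write $[\xi]$ for the point of $2\pi\mathbb Z^2$ nearest to $\xi$, with ties broken periodically. Then
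$$R(\varepsilon)=\frac1{4\pi^2}\int_0^{2\pi}R_t\,dt,\qquad 
R_t=\int_0^\infty\psi\big(|\widehat f([ru(t)])|/\varepsilon\big)\,r\,dr.$$
Fix $t$ such that the distribution function of $\Lambda$ is differentiable at $t$ and at $t+\pi$; almost every $t$ qualifies. Put $u=u(t)$ and $\xi=[ru]$. The angle $t'$ of $\xi$ is $t+O(1/r)$.

*Reduction to the two ends.* Let $\ell(y)$ be the length of the chord of $K$ perpendicular to $\xi$, at depth $y$ below the support line with outer normal $\xi$. Put
$$w=h(\xi)+h(-\xi),\qquad a(s)=|\xi|^{1/2}\ell(s/|\xi|),\qquad \tilde a(s)=a(w-s).$$
The function $a$ is nonnegative and concave on $[0,w]$, and
$$|\widehat f(\xi)|=|\xi|^{-3/2}\Big|\int_0^wa(s)e^{is}ds\Big|.$$
For $1\le Y\le w/2$, integrate by parts on $[Y,w-Y]$. On that interval $a'$ is monotone and lies between $-\tilde a(Y)/Y$ and $a(Y)/Y$. Hence
$$\int_0^wa(s)e^{is}ds=E_Y(a)+e^{iw}\,\overline{E_Y(\tilde a)}+O\Big(\frac{a(Y)+\tilde a(Y)}Y\Big),\tag{3}$$
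where $E_Y(a)=\int_0^Ya(s)e^{is}ds+ia(Y)e^{iY}$. The use of chords to bound $\widehat f$ goes back to Podkorytov (1991).

*A dominating function.* Project the boundary of a cap onto its chord, treating separately the normals within $\eta$ of $t'$. This gives
$$\ell(y)\le\Lambda[t'-\eta,t'+\eta]+2y/\eta,\qquad 0<\eta\le\pi/2.\tag{4}$$
Define
$$\mu(t)=1+\sup_{0<\eta\le\pi}\frac{\Lambda[t-\eta,t+\eta]+\Lambda[t+\pi-\eta,t+\pi+\eta]}\eta.$$
By the Hardy–Littlewood maximal inequality, $\mu^{2/3}$ is integrable.

Let $r\ge r_0(K)$ and $y\le1/|\xi|$. If $\mu\le r$, then (4) with $\eta=(r\mu)^{-1/2}$ gives $\ell(y)\le C(\mu/r)^{1/2}$. If $\mu>r$, the same bound follows from $\ell\le1$. Thus $a\le C\mu^{1/2}$ on $[0,1]$, and likewise for $\tilde a$. Taking $Y=1$ in (3), we obtain, for $\varepsilon\le1$,
$$|\widehat f([ru])|\le C\mu^{1/2}r^{-3/2}\quad(r\ge r_0),\qquad \varepsilon^{4/3}R_t\le r_0^2+C\mu^{2/3}.\tag{5}$$

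*Asymptotics along a ray.* Take tangential and depth coordinates at the support point with normal $u$. The boundary points with normal angle $t+\eta$ have coordinates
$$x=\rho(t)\eta+o(\eta),\qquad y=\tfrac12\rho(t)\eta^2+o(\eta^2).$$
If $\rho(t)>0$, the boundary near this point is therefore $y=(1+o(1))x^2/2\rho(t)$. Chords at depth of order $1/r$ have length of order $r^{-1/2}$, and a tilt of $O(1/r)$ does not change their leading term. So for each $s>0$,
$$a(s)\to(8\rho(t)s)^{1/2}\qquad\text{as }r\to\infty.$$
If $\rho(t)=0$, the same limit follows from (4) with $\eta=\lambda r^{-1/2}$ and $\lambda$ arbitrarily large. By concavity and the bound on $[0,1]$, the convergence is bounded on each $[0,Y]$. The same holds for $\tilde a$, with $\rho(t+\pi)$.

Now
$$E_Y(\sqrt s)=\frac i2\int_0^Ys^{-1/2}e^{is}ds\to\frac{\sqrt\pi}2e^{3\pi i/4}.$$
Letting first $r$ and then $Y$ tend to infinity in (3), we find
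$$r^{3/2}|\widehat f([ru])|=b(w)+o(1),\qquad 
b(\varphi)=\sqrt{2\pi}\,\Big|\sqrt{\rho(t)}+\sqrt{\rho(t+\pi)}\,e^{i(\varphi-3\pi/2)}\Big|.\tag{6}$$

*The phase.* We show that, for almost every $t$, either $b\equiv0$ or $w$ is equidistributed modulo $2\pi$ as $r\to\infty$.

The function $H(\xi)=h(\xi)+h(-\xi)$ is homogeneous and is differentiable at $u$, with gradient $p$, say. Hence $w=\langle p,[ru]\rangle+o(1)$. For an integer $l\ne0$,
$$e^{il\langle p,[ru]\rangle}=e^{ilrH(u)}g_l(ru),$$
where $g_l$ is Riemann integrable and $2\pi\mathbb Z^2$-periodic. Suppose that $u$ has irrational slope. By Weyl's theorem, $g_l(ru)$ can be approximated in mean by trigonometric polynomials in $r$ with frequencies $\langle q,u\rangle$, $q\in\mathbb Z^2$. The displayed function therefore has mean value zero unless, for some $q$,
$$z(t):=H(u(t))-\langle q,u(t)\rangle/l=0.$$
For each of the countably many pairs $q,l$, we have $z''+z=\rho(t)+\rho(t+\pi)$ almost everywhere. Also $z''=0$ almost everywhere on the zero set of $z$. So $b\equiv0$ at almost every exceptional $t$, as required.

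Finally substitute $r=\varepsilon^{-2/3}y$ in $R_t$, using (5) to control the tails. For almost every $t$, (6) and equidistribution give
$$\varepsilon^{4/3}R_t\to\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^\infty\psi\big(b(\varphi)y^{-3/2}\big)\,y\,dy\,d\varphi
=(2\pi)^{2/3}G\big(\rho(t),\rho(t+\pi)\big)\int_0^\infty\frac{y\,dy}{1+y^3}.$$
The last integral is $2\pi/3^{3/2}$. Dominated convergence in $t$, justified by (5), completes the proof. $\square$

The affine perimeter of $K$ is $\Omega(K)=\int\rho^{2/3}dt$. The affine isoperimetric inequality states that every planar convex body satisfies
$$\Omega(K)^3\le8\pi^2|K|,\tag{7}$$
with equality exactly for ellipses; see Schneider (2014), Section 10.5.

If $K$ is centrally symmetric, then $\mathcal J(K)=G(1,1)\Omega(K)$, where $G(1,1)=\Gamma(\frac73)/\Gamma(\frac53)^2\approx1.461$. Ellipses are thus the hardest symmetric shapes, with limit about $0.654|K|^{1/3}$. But $G(1,1)$ is less than $2G(1,0)=2$, so two arcs cost less when they face each other than when they do not.

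## 4. The hardest shape

Let $p_1,p_2,p_3$ span the plane, with $p_1+p_2+p_3=0$ and $p_4=p_1$. Define
$$K^*=\bigcup_{j=1}^3\{\alpha p_j+\beta p_{j+1}:\ \alpha,\beta\ge0,\ \alpha^2+\beta^2\le1\}.$$
This is a convex body with corners at the $p_j$, bounded by three quarter ellipses centred at the origin. Different choices of the $p_j$ give linear images of one another.

**THEOREM 3.** *Every planar convex body satisfies*
$$\mathcal J(K)^3\le\Omega(K-K)^3\le36\pi^2|K|.$$
*The two ends are equal if and only if $K$ is a translate of some $K^*$. Consequently, in the setting of Theorem 2,*
$$\lim_{n\to\infty}\frac{M_n(K)}{(\Delta n)^{4/3}}\le3^{-3/2}(18\pi|K|)^{1/3},$$
*with equality exactly for these bodies.*

PROOF. Put $D=K-K$, so that $\Lambda_D=\Lambda_K+\Lambda_{-K}$. Jensen's inequality gives $G(a,b)\le(a+b)^{2/3}$, and this proves the first inequality. For the second we use hexagons and mixed areas, as in the proof of the Blaschke–Lebesgue theorem by Chakerian (1966).

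*Two hexagons.* We claim that there are points $a_1,\dots,a_6$ in order on $\partial D$, with $a_{j-1}+a_{j+1}=a_j$ (indices modulo 6), and outer unit normals $n_j=-n_{j+3}$ at these points, such that after a translation of $K$,
$$K\subset\tfrac12P,\qquad P=\{x:\langle x,n_j\rangle\le\langle a_j,n_j\rangle\text{ for all }j\}.$$

Suppose first that $K$ is smooth with positive curvature. Given $a_1\in\partial D$, the curves $\partial D$ and $a_1+\partial D$ meet in exactly one point $a_2$ to the left of $a_1$. This point depends continuously on $a_1$, and determines the hexagon. Consider the $3\times3$ determinant with rows
$$\big(n_j,\ h(n_j)-h(-n_j)\big),\qquad j=1,2,3.$$
When $a_1$ is moved to $-a_1$, all three rows change sign, so the determinant vanishes somewhere. There we have $h(n_j)-h(-n_j)=2\langle z,n_j\rangle$ for some $z$ and all $j$. Translating $K$ by $-z$ gives $h(n_j)=\frac12\langle a_j,n_j\rangle$, as claimed.

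For general $K$, approximate by smooth bodies and take a convergent subsequence. The hexagon does not degenerate, because $a_1$, $a_2$ and $a_2-a_1$ all lie on $\partial D$. The translations stay bounded, because $P\subset2D$.

The inscribed hexagon consists of six triangles $0,a_j,a_{j+1}$ of equal area $\tau$. The polygon $P$ adds a triangle of area $\tau_j\ge0$ on the side $e_j=a_{j+1}-a_j$. Let $s_j$ be the area of the part of $D$ in this triangle. With sums taken over $j=1,2,3$,
$$|D|=6\tau+2\sum s_j,\qquad |P|=6\tau+2\sum\tau_j.$$
Both $K$ and $-K$ lie in $\frac12P$, so their mixed area satisfies $V(K,-K)\le\frac14|P|$. Since $|D|=2|K|+2V(K,-K)$,
$$|K|\ge\tfrac12|D|-\tfrac14|P|=\sum(s_j+\tau_j)+\tfrac32\Big(\tau-\sum\tau_j\Big).\tag{8}$$

*The last term is nonnegative.* The support line at $a_j$ has direction $e_j+x_je_{j-1}$, where $0\le x_j\le\infty$ and $x_{j+3}=x_j$. Intersecting consecutive support lines, and using $e_{j+1}=e_j-e_{j-1}$, gives
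$$\tau_j=\frac\tau{1+1/x_j+x_{j+1}}.$$
Routh's identity, which may be checked by clearing denominators, now reads
$$1-\sum\frac{\tau_j}\tau=\frac{(x_1x_2x_3-1)^2}{\prod(1+x_j+x_jx_{j+1})}\ge0.$$
The inequality extends by continuity to $x_j=0$ or $\infty$.

*The three arcs.* Let $\Omega_j$ be the affine length of the arc of $\partial D$ from $a_j$ to $a_{j+1}$, so that $\Omega(D)=2\sum\Omega_j$. Affine length is unchanged by area-preserving affine maps. If $\tau_j>0$, use such a map to carry the ends of the arc to $(c,0)$ and $(0,c)$, and the apex of its triangle to $(c,c)$. The arc and its reflections in the axes then bound a convex body of area $4(s_j+\tau_j)$ and affine perimeter $4\Omega_j$. By (7),
$$\Omega_j^3\le\tfrac12\pi^2(s_j+\tau_j),\tag{9}$$
with equality only if the image of the arc is a quarter circle. If $\tau_j=0$, then $\Omega_j=0$ and (9) is trivial. By Hölder's inequality, (9) and (8),
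$$\Omega(D)^3\le72\sum\Omega_j^3\le36\pi^2\sum(s_j+\tau_j)\le36\pi^2|K|.$$

*Equality.* For $K^*$, put $\delta=|\det(p_1,p_2)|$. The area is $3\pi\delta/4$, and each arc has affine length $\pi\delta^{1/3}/2$. Each arc faces a corner, so $\rho(t)\rho(t+\pi)=0$ almost everywhere. Hence $\mathcal J(K^*)=3\pi\delta^{1/3}$, and equality holds.

Conversely, suppose that equality holds. Then the $\Omega_j$ are equal and positive, and each arc is a quarter ellipse with $s_j+\tau_j=\pi\tau_j/2$. Also $\sum\tau_j=\tau$. It follows that $\tau_j=\tau/3$, that is, $1/x_j+x_{j+1}=2$. Summing over $j$ forces every $x_j=1$. So $D$ is determined up to a linear map, and $\Lambda_D$ is absolutely continuous.

Equality in (8) also requires $V(K,-K)=V(K,\frac12P)$. Thus $-K$ and $\frac12P$ have the same support function $\Lambda_K$-almost everywhere. If $\Lambda_K$ charges the open interval of normals between $n_j$ and $n_{j+1}$, then $-K$ contains the corresponding vertex of $\frac12P$. So $K$ contains the opposite vertex, and $\Lambda_K$ vanishes on the opposite interval.

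The boundary of $K$ therefore consists of translates of three arcs of $\partial D$, one from each opposite pair. Their chords must sum to zero, so they are $e_1,e_3,e_5$ or $e_2,e_4,e_6$. This determines $K$ up to an affine map, and so $K$ is a translate of some $K^*$. $\square$

The sharp bound is about $0.739|K|^{1/3}$, which is 13% more than the limit for an ellipse of the same area. For comparison, combining (7) with the Rogers–Shephard inequality $|K-K|\le6|K|$ gives only $48\pi^2$ in place of $36\pi^2$.

## 5. Uniform bounds in $d$ dimensions

The limit in Theorem 2 is zero for polygons and for many other bodies. We now find the order of the risk for every shape.

For $x\in K$, let $v(x)$ be the least volume of $K\cap H$ over closed half-spaces $H$ containing $x$. The *wet part* of $K$ is the set $\{v\le\varepsilon\}$, and $W(\varepsilon)$ denotes its volume. In this section $c$, $C$ and the constants implied by $\asymp$ depend only on $d$.

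**THEOREM 4.** *For every convex body $K\subset[0,\frac12]^d$ and every $\varepsilon>0$,*
$$cW(\varepsilon)\le\varepsilon^2R(\varepsilon)\le CW(\varepsilon).$$

PROOF. Define
$$L(\xi)=\int_Ke^{\langle\xi,x\rangle-h(\xi)}dx,\qquad 
Q(\varepsilon)=\int\min(L^2,\varepsilon^2)\,d\xi,\qquad 
F(\varepsilon)=\int\min(|\widehat f|^2,\varepsilon^2)\,d\xi.$$
We show in turn that $W\asymp Q$, that $F\asymp Q$, and that $F\asymp\varepsilon^2R$.

*The Laplace transform.* Shrinking $K$ toward a support point shows that
$$\lambda^{-d}L(\xi)\le L(\lambda\xi)\le L(\xi),\qquad\lambda\ge1.\tag{10}$$
Let $U(\delta)$ be the volume of $\{L>\delta\}$, which is finite. By (10), $\delta U(\delta)$ is nonincreasing. Since $Q(\varepsilon)=\int_0^\varepsilon2\delta U(\delta)\,d\delta$, it follows that
$$Q(\varepsilon)\le Q(\lambda\varepsilon)\le\lambda Q(\varepsilon),\qquad\lambda\ge1.\tag{11}$$
Moreover, $\{\varepsilon/2<L\le\varepsilon\}$ has volume at least $U(\varepsilon)$, so $Q(\varepsilon)\asymp\int_{L\le\varepsilon}L^2d\xi$.

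We change variables as in Klartag (2006). The probability density $e^{\langle\xi,y\rangle-h(\xi)}/L(\xi)$ on $K$ is log-concave, with maximum $1/L(\xi)$. Its mean $x=x(\xi)$ is a diffeomorphism of $\mathbb R^d$ onto the interior of $K$, and the Jacobian matrix is its covariance $\Sigma_\xi$.

A log-concave density with mean 0 and covariance $I$ is at most $C$ everywhere, and at least $c$ on the ball of radius $\frac19$ [Lovász and Vempala (2007), Theorem 5.14]. This has three consequences. First, $\det\Sigma_\xi\asymp L^2$. Second, the symmetric set
$$B_x=(K-x)\cap(x-K)$$
has volume at least $cL$. Third, the density is at least $c/L$ on the cap $\langle\xi,y\rangle\ge\langle\xi,x\rangle$, so that $v(x)\le CL$. Since also $|B_x|\le2v(x)$,
$$v(x)\asymp|B_x|\asymp L(\xi).\tag{12}$$
Changing variables from $x$ to $\xi$ and using (11) gives $W\asymp Q$.

*The upper bound for $F$.* We cover $K$ by Macbeath regions $x+B_x$, following Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). Bampouras and Perfekt (2024) use partitions of unity of the same kind. By convexity, if $y\in x+rB_x$ and $r<1$, then
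$$(1-r)B_x\subset B_y\subset(1+r)B_x.\tag{13}$$

Put $a=1/(12\sqrt d)$. Choose a maximal family of interior points $x_j$ for which the sets $x_j+aB_j$ are disjoint, where $B_j=B_{x_j}$. By John's theorem there are centred ellipsoids $E_j$ with $E_j\subset B_j\subset\sqrt d\,E_j$. Maximality and (13) show that the sets $x_j+3aB_j$, and hence the sets $x_j+\frac14E_j$, cover the interior of $K$.

If $x_i+\frac12E_i$ meets $x_j+\frac12E_j$, then (13) gives $\frac13B_j\subset B_i\subset3B_j$, and so $x_i+aB_i\subset x_j+3B_j$. Comparing volumes, at most $C$ indices $i$ do this for any given $j$.

Take affine copies $\chi_j$ of one smooth nonnegative bump, equal to 1 on $x_j+\frac14E_j$ and supported in $x_j+\frac12E_j$. Put $\phi_j=\chi_j/\sum_i\chi_i$. In coordinates that make $E_j$ the unit ball, the derivatives of $\phi_j$ of order up to $2d+2$ are at most $C$. Therefore
$$\int|\widehat\phi_j|^{1/2}d\xi\le C|B_j|^{-1/2}.$$
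By (11)–(13) and disjointness, if $\delta\ge\varepsilon$, the number of $j$ with $\delta<|B_j|\le2\delta$ is at most
$$CW(C\delta)/\delta\le CQ(\varepsilon)/\varepsilon.$$

Let $g$ be the sum of the $\phi_j$ with $|B_j|>\varepsilon$. Then $0\le f-g\le1$, and $f-g$ vanishes almost everywhere outside $\{v\le C\varepsilon\}$. Use Plancherel's theorem for $f-g$, and the inequality $\min(s^2,\varepsilon^2)\le\varepsilon^{3/2}s^{1/2}$ for $s=|\widehat g|$. Summing over $\delta=2^l\varepsilon$,
$$F(\varepsilon)\le CW(C\varepsilon)+C\varepsilon^{3/2}\sum_{l\ge0}\frac{Q(\varepsilon)}\varepsilon(2^l\varepsilon)^{-1/2}\le CQ(\varepsilon).\tag{14}$$

*The lower bound for $F$.* For fixed $\xi$, consider the entire function
$$\Phi(z)=L(\xi)^{-1}\int_Ke^{z(\langle\xi,x\rangle-h(\xi))}dx.$$
It satisfies $\Phi(1)=1$ and $|\Phi(iy)|=|\widehat f(y\xi)|/L(\xi)$. By (10), $|\Phi(z)|\le\max(1,(\operatorname{Re}z)^{-d})$ when $\operatorname{Re}z>0$.

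The triangle with vertices $i$, $2i$ and $3-3i$ has 1 in its interior. Let $\omega$ be harmonic measure on its boundary, seen from 1. Since the triangle is convex, $\omega$ has bounded density, so our bound for $\log|\Phi|$ is integrable on the two sloping sides. Subharmonicity gives
$$0=\log|\Phi(1)|\le\int_{[i,2i]}\log|\Phi|\,d\omega+C.$$
Consequently, for a small enough $\kappa\in(0,1)$ depending only on $d$,
$$\int_1^2\log^+\frac{|\widehat f(y\xi)|}{\kappa L(\xi)}\,dy\ge c.$$
Integration over $\{L>\delta\}$ yields $U(\delta)\le C\int\log^+(|\widehat f|/\kappa\delta)\,d\xi$. Multiply by $2\delta$ and integrate, using the identity
$$\int_0^\varepsilon2\delta\log^+(s/\delta)\,d\delta=\varepsilon^2\int_\varepsilon^\infty\min(s^2,\delta^2)\,\delta^{-3}d\delta.$$
The result is
$$Q(\varepsilon)\le C\varepsilon^2\int_\varepsilon^\infty F(\delta)\,\delta^{-3}d\delta.$$
Split this integral at $\lambda\varepsilon$. On the first part use the fact that $F(\delta)/\delta^2$ is nonincreasing, and on the second use (14) and (11). We obtain
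$$Q(\varepsilon)\le CF(\varepsilon)\log\lambda+CQ(\varepsilon)/\lambda.$$
A large fixed $\lambda$ gives $Q\le CF$.

*From integral to sum.* For $\alpha\in[0,2\pi)^d$, let $\mathcal C_\alpha$ be convolution on the torus with the periodization of $f(x)e^{-i\langle\alpha,x\rangle}$. It is a normal operator with eigenvalues $\widehat f(2\pi k+\alpha)$. Let $\nu_\alpha(\delta)$ count the eigenvalues of modulus greater than $\delta$.

Divide the unit cube into open cubes of side $\frac14$, ignoring their boundaries. As $x$ and $y$ range over two such cubes, $x-y$ meets at most one integer translate of $[0,\frac12]^d$. On each such pair of cubes, the kernels of $\mathcal C_\alpha$ and $\mathcal C_0$ thus differ by a unimodular function of $x$ times a unimodular function of $y$.

So each of the two operators is a sum of $q=16^d$ terms, each obtained from the other operator by multiplying on the left and right by contractions. The Weyl–Ky Fan inequality for singular values gives
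$$\nu_\alpha(q\delta)\le q\nu_0(\delta),\qquad \nu_0(q\delta)\le q\nu_\alpha(\delta).$$
Hence the sum
$$\sum_k\min\big(|\widehat f(2\pi k+\alpha)|^2,\varepsilon^2\big)=\int_0^\varepsilon2\delta\,\nu_\alpha(\delta)\,d\delta$$
is within a factor $q^3$ of its value at $\alpha=0$. That value lies between $\varepsilon^2R(\varepsilon)$ and $2\varepsilon^2R(\varepsilon)$. The integral of the sum over $\alpha$ is $F(\varepsilon)$, and the proof is complete. $\square$

Up to constants, then, the best linear estimator does as badly as one that erases the wet part of $K$ and makes no other error.

For fixed $K$ and small $\varepsilon$, the order of $W(\varepsilon)$ lies between $\varepsilon\log^{d-1}(1/\varepsilon)$ and $\varepsilon^{2/(d+1)}$. Polytopes attain the first order and smooth positively curved bodies the second [Bárány and Larman (1988)]. For fixed $K$ and $\Delta$, the white noise risk therefore has order between
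$$\sqrt N\,(\log N)^{d-1}\qquad\text{and}\qquad N^{d/(d+1)},$$
and both extremes occur.

In the plane the error in (2) is negligible against $n\log n$. So for fixed $K$ and $\Delta$, and all large $n$,
$$M_n(K)\asymp\Delta^2n^2\,W\big(1/(\Delta n)\big).$$
Every convex polygon has risk of order $n\log n$, like the checkerboard, and no convex body has smaller order. For $d\ge3$ the error in (2) need not be negligible, and we claim Theorem 4 only for white noise. We have not determined the limiting constant or the hardest shape when $d\ge3$.

## 6. Adaptive kernels

Let $d=2$, and let the errors be independent unit normals. As in Section 4 of Hartigan (1994), allow a shift estimator $T_{jl}=g(j-l)$, with $g$ real and even, to be chosen with knowledge of both $\mathbf X$ and $\theta$. Put
$$A_n(K)=\mathbb E\min_T\|T\mathbf X-\theta\|^2.$$

**THEOREM 5.** *For every convex body $K\subset[0,\frac12]^2$,*
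$$\tfrac12M_n(K)-2\le A_n(K)\le M_n(K).$$
*If $K$ and $\Delta$ are fixed and $\mathcal J(K)>0$, then*
$$\frac{A_n(K)}{M_n(K)}\to\frac3{4\Gamma(2/3)}\approx0.554.$$

PROOF. Such an estimator multiplies the Fourier coefficients by arbitrary real numbers, equal at $k$ and $-k$. There are at most four frequencies with $k\equiv-k$, and at these the oracle makes no error.

At any other frequency, rotate so that $c_k=s\ge0$. The observed coefficient is $s+Z_1+iZ_2$, with $Z_1,Z_2$ independent $N(0,\frac12)$. The least squared error is $s^2Z_2^2/[(s+Z_1)^2+Z_2^2]$. Writing $1/x=\int_0^\infty e^{-\lambda x}d\lambda$, we find its expectation to be
$$\frac{s^2}2\int_0^\infty\frac{e^{-s^2\lambda/(1+\lambda)}}{(1+\lambda)^2}\,d\lambda=\frac{1-e^{-s^2}}2=:\psi_1(s).$$
Since $\frac12\psi\le\psi_1\le\min(\psi,\frac12)$, the first assertion follows from (1).

The function $\sqrt{\psi_1}$ is Lipschitz, so the proofs of (2) and Theorem 2 apply with $\psi_1$ in place of $\psi$. The only change is that the integral $\int_0^\infty\psi(y^{-3/2})\,y\,dy=\frac13\Gamma(\frac13)\Gamma(\frac23)$ is replaced by $\int_0^\infty\psi_1(y^{-3/2})\,y\,dy=\frac14\Gamma(\frac13)$. $\square$

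The limiting gain is the same for all shapes with $\mathcal J(K)>0$. Thus $K^*$ is also the hardest convex shape for the oracle.

## REFERENCES

ARIAS-CASTRO, E. and DONOHO, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.* **37** 1172–1206.

ARIAS-CASTRO, E., SALMON, J. and WILLETT, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.* **5** 944–992.

BAMPOURAS, K. and PERFEKT, K.-M. (2024). Besov spaces and Schatten class Hankel operators for Hardy and Paley–Wiener spaces in higher dimensions. arXiv:2409.04184.

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

BRANDOLINI, L., COLZANI, L. and TRAVAGLINI, G. (1997). Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.* **35** 253–275.

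BRANDOLINI, L., COLZANI, L. and TRAVAGLINI, G. (2025). Irregularities of distribution and Fourier transforms of multi-dimensional convex bodies. arXiv:2503.00973.

BRANDOLINI, L., HOFMANN, S. and IOSEVICH, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.* **13** 671–680.

CHAKERIAN, G. D. (1966). Sets of constant width. *Pacific J. Math.* **19** 13–21.

EWALD, G., LARMAN, D. G. and ROGERS, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

HARTIGAN, J. A. (1994). Linear estimators in change point problems. *Ann. Statist.* **22** 824–834.

HERZ, C. S. (1962). Fourier transforms related to convex sets. *Ann. of Math.* **75** 81–92.

KLARTAG, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16** 1274–1290.

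KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

PODKORYTOV, A. N. (1991). The asymptotic of a Fourier transform on a convex curve. *Vestnik Leningrad Univ. Math.* **24** 57–65.

SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.
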